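# Lower Bounds on Oracle Rounds for Edmonds–Giles Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of oracle calls are needed to decide whether a modular function lies between a supermodular function $p$ and a submodular function $b$ on $n$ elements. Each function has its own oracle, which may compute anything about that function and returns $q$ bits per round. For integer data of absolute value at most $2^n$ and $n^C\le q\le 2^n$, where $C$ is an absolute constant, the answer is $\Theta(n/\log q)$. The lower bound also holds for randomized algorithms, and for finding a solution that is promised to exist and to be unique. Consequently, finding a feasible vector of an Edmonds–Giles polyhedron with polynomially many submodular minimizations per round requires $\Omega(n/\log n)$ rounds. With this oracle, $\Omega((n/\log n)^{1/3})$ rounds are required even when $0\le x\le 1$.

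## 1. INTRODUCTION

In [11] Frank gave a combinatorial algorithm for finding a feasible vector of the polyhedron of Edmonds and Giles [9]. As an application he obtained an algorithm for separating a submodular function $b$ from a supermodular function $p$ by a modular one. He takes submodular minimization as given, in the form of an oracle called (A). His algorithm makes $O(n^3)$ augmentations, and each is prepared by $O(n^2)$ calls of (A) that do not depend on one another. It therefore consults the oracle in $O(n^3)$ *rounds*. Later work reduced the total number of calls; see [13].

The purpose of this paper is to determine how far the number of rounds can be reduced, whether by a better algorithm or by a better oracle.

Lower bounds on rounds are known when the oracle merely evaluates a function. Following Balkanski and Singer [3], Chakrabarty, Chen and Khanna [4] showed that matroid intersection requires $\Omega((n/\log n)^{1/3})$ rounds of polynomially many rank evaluations. Chakrabarty, Graur, Jiang and Sidford [5] proved the bound $\Omega(n/\log n)$ for minimizing a submodular function with exponentially large values. For that problem $O(n\log n)$ rounds suffice, by Jiang [16]. These lower bounds do not cover the setting of [11], where minimizing one function takes one round. Assadi, Chen and Khanna [1] used communication complexity to prove lower bounds for cut functions, but those bounds concern at most quadratically many bits.

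We show that the order of magnitude in [5] survives *every* strengthening of the oracles, provided that each oracle sees only one of the two functions. Suppose that the data are integers of absolute value at most $M$ and that each oracle returns $q\ge n$ bits per round. In Section 3 we prove that separation requires

$$\Omega\left(\min\left(\frac{n}{\log q},\ \frac{\log M}{\log\log q}\right)\right)\tag{1}$$

rounds. In particular, for $M=2^n$ a bounded number of rounds requires answers of $2^{\Omega(n)}$ bits.

In Section 4 we prove that $O(1+n/\log q)$ rounds suffice to decide the problem, once $q$ exceeds a fixed polynomial in $n+\log M$. The same number suffices to find the solution when it is unique. For finding a solution in general, our upper bound is randomized and larger by a factor $\log n$. These upper bounds use oracles stronger than (A) and do not count computing time.

The bound (1) is weak for small $M$. In Section 5 we treat two matroids, and extend the bound of [4] from rank evaluation to oracles that minimize an arbitrary continuous function over a base polytope. Such oracles can simulate (A). In Section 6 we translate the results to Edmonds–Giles systems and polymatroidal network flows.

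## 2. PRELIMINARIES

Let $V$ be a set of $n$ elements. We write $\chi_X$ for the incidence vector of $X$, and $z(X)=\sum_{v\in X}z(v)$ for $z\in R^V$. A *$u\bar v$-set* contains $u$ but not $v$. The symbol $\log$ denotes the logarithm to base 2.

For a submodular function $h$ on $2^V$ with $h(\emptyset)=0$, a vector $z$ is a *base* of $h$ if $z(X)\le h(X)$ for all $X$ and $z(V)=h(V)$.

A family is *intersecting* if it contains the union and the intersection of any two members that meet. An instance of the *separation problem* consists of intersecting families $\mathscr B,\mathscr P$ of nonempty sets and integer-valued functions $b$ on $\mathscr B$ and $p$ on $\mathscr P$. On pairs that meet, $b$ is submodular and $p$ is supermodular. A bound $M\ge2$ on $|b|$ and $|p|$ is known. A *separator* is a vector $m$ with

$$m(B)\le b(B)\quad(B\in\mathscr B),\qquad m(P)\ge p(P)\quad(P\in\mathscr P).$$

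We call the instance *full* if both families contain all nonempty sets and, with $b(\emptyset)=p(\emptyset)=0$, the two functions are sub- and supermodular on all pairs.

**DISCRETE SEPARATION THEOREM** (Frank [10, 11]). *A full instance has a separator if and only if $p\le b$. In this case it has an integral one.*

An algorithm has access to two oracles, one holding $(\mathscr B,b)$ and the other $(\mathscr P,p)$. In a *round* it puts a question to each, and then receives two answers of $q$ bits. A question may be arbitrarily long and may depend on all earlier answers. The answer may be any function of the question and of the data of that oracle. All computation is free. A randomized algorithm must be correct with probability at least $2/3$ on each instance. Rounds are counted in the worst case.

Frank's oracle is the following.

(A) Given $z\in R^V$ and $u,v\in V$, minimize $b(B)-z(B)$ over the $u\bar v$-sets $B\in\mathscr B$.

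We let it return both the minimum and the smallest minimizing set $B$, or report that there is no such member. Since $B$ and $b(B)$ determine this answer, one call costs $O(n+\log M)$ bits, whatever $z$ is.

We quote two further results. In the *pointer chasing problem* one player holds a map $\alpha$ of $\{1,\dots,N\}$ into itself, and the other holds such a map $\beta$. Put $a_0=1$. Let $a_i=\alpha(a_{i-1})$ for odd $i$ and $a_i=\beta(a_{i-1})$ for even $i$. The next theorem is due to Mao, Yang and Zhang [19, Theorem 1.2 and Corollary 1.3]. It sharpens results of Nisan and Wigderson [22] and Yehudayoff [24].

**POINTER CHASING THEOREM.** *There is a constant $\gamma>0$ with the following property. Suppose that the players, using common random bits, alternately send at most $d-1$ messages, the holder of $\alpha$ first. If an output read from the conversation equals the parity of $a_d$ with probability at least $2/3$ for all $\alpha,\beta$, then at least $\gamma N/d$ bits are sent in the worst case.*

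Consider a finite system of linear inequalities with positive weights. A subsystem is an *$\varepsilon$-net* if, at each of its solutions, the violated inequalities of the whole system carry at most a fraction $\varepsilon$ of the total weight.

**NET THEOREM** (Haussler and Welzl [14]). *For $0<\varepsilon\le1/2$, a weighted system in $n$ variables has an $\varepsilon$-net of $O((n/\varepsilon)\log(n/\varepsilon))$ inequalities.*

## 3. ARBITRARY ORACLES

**THEOREM 1.** *Let $q\ge n\ge4$. Every randomized algorithm that decides whether a separator exists needs the number of rounds given in* (1). *This holds even for full instances with $b(V)=p(V)$. It also holds for finding the separator of such an instance under the promise that there is exactly one.*

We construct a submodular function that turns a prescribed vector on one block of elements into a prescribed vector on a second block, according to an arbitrary table of exponential size. Copies of this function are then given alternately to $b$ and to $-p$. Storing arbitrary data on the sets of middle size is familiar from Nisan and Segal [21], and blocks of logarithmic size with geometrically decreasing scales are used in [5]. In [5] the function determines one hidden set per block, and an unrestricted oracle could announce them all. Here neither function alone determines which entries of its tables matter.

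Let $U,W$ be disjoint sets of $2k$ elements each. Let $\varphi$ be any map from the $k$-subsets of $U$ to the $k$-subsets of $W$. For $X\subseteq U$ define

$$\Phi(X)=\begin{cases}\emptyset&\text{if }|X|<k,\\ \varphi(X)&\text{if }|X|=k,\\ W&\text{if }|X|>k.\end{cases}$$

Then $\Phi$ is monotone, and adding one element to $X$ adds at most $k$ elements to $\Phi(X)$. Put

$$\Lambda=2k^2+1,\qquad \psi(j)=kj(2k-j)+(k^2+1)j,$$

and define

$$h(X\cup Y)=\psi(|X|)-|Y\cap\Phi(X)|\qquad(X\subseteq U,\ Y\subseteq W).\tag{2}$$

Note that $h(\emptyset)=0$ and $|h|\le5k^3\le\Lambda^2$.

**LEMMA 1.** *The function $h$ is submodular.*

*Proof.* Let $S=X\cup Y$ and let $u,v$ be distinct elements outside $S$. It suffices to show that

$$D=h(S+u)+h(S+v)-h(S)-h(S+u+v)\ge0.$$

If $u,v\in W$, then $D=0$. If $u\in U$ and $v\in W$, then $D=\chi_{\Phi(X+u)}(v)-\chi_{\Phi(X)}(v)\ge0$.

Finally let $u,v\in U$, and write $\nu(X)=|Y\cap\Phi(X)|$. The second differences of $\psi$ equal $-2k$, so

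$$D=2k-\bigl(\nu(X+u)-\nu(X)\bigr)+\bigl(\nu(X+u+v)-\nu(X+v)\bigr)\ge 2k-k\ge0.\qquad∎$$

**LEMMA 2.** *For every $k$-subset $A$ of $U$, the vector $z_A=\Lambda\chi_A-\chi_{\varphi(A)}$ is a base of $h$. No other base agrees with it on $U$.*

*Proof.* We have

$$\psi(0)=0,\quad \psi(k)=\Lambda k,\quad \psi(k+1)=\Lambda k+k+(k-1)^2,\quad \psi(2k)=\Lambda k+k.$$

By concavity, $\psi(j)\ge\Lambda j$ for $0\le j\le k$, and $\psi(j)\ge\Lambda k+k$ for $k<j\le2k$. Also $h(U\cup W)=\Lambda k-k=z_A(U\cup W)$. To see that $z_A$ is a base it remains to check that

$$\Lambda|X\cap A|+|Y\cap\Phi(X)|-|Y\cap\varphi(A)|\le\psi(|X|).$$

There are four cases.

- If $|X|<k$, the left-hand side is at most $\Lambda|X|$.
- If $X=A$, equality holds.
- If $|X|=k$ and $X\ne A$, the left-hand side is at most $\Lambda(k-1)+k\le\Lambda k$.
- If $|X|>k$, it is at most $\Lambda k+|W-\varphi(A)|=\Lambda k+k$.

Now let $z$ be a base that agrees with $z_A$ on $U$. For $v\in W$, the inequality $z(A+v)\le h(A+v)$ reads $z(v)\le-\chi_{\varphi(A)}(v)$. Hence $z\le z_A$. The two vectors have the same sum, so they are equal. ∎

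We now build the instance. Let $N=\binom{2k}{k}$, and fix an element $e$ of a $2k$-element set. Exactly half of the $k$-subsets contain $e$. Number the $k$-subsets $1,\dots,N$ so that these receive the odd numbers. An instance $\alpha,\beta$ of pointer chasing then consists of two maps on $k$-subsets.

Let $d$ be even, and let $V$ be the union of disjoint copies $V_0,\dots,V_d$ of the $2k$-element set. Denote by $A_i\subset V_i$ the copy of the subset numbered $a_i$, and by $e_d$ the copy of $e$ in $V_d$.

For $i=1,\dots,d$, take the function (2) with $U=V_{i-1}$ and $W=V_i$, using $\varphi=\alpha$ for odd $i$ and $\varphi=\beta$ for even $i$. Multiply it by $\Lambda^{d-i}$ and call the result $h_i$. For $S\subseteq V$ write $S_i=S\cap V_i$, and set

$$b(S)=\sum_{i\text{ odd}}h_i(S_{i-1}\cup S_i)+\min(k,|S_d-e_d|),$$

$$p(S)=\Lambda^d|S_0\cap A_0|-\sum_{i\text{ even}}h_i(S_{i-1}\cup S_i).$$

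In each formula the terms depend on disjoint blocks that partition $V$. By Lemma 1 this is a full instance. The function $b$ depends only on $\alpha$, and $p$ depends only on $\beta$. Moreover,

$$|b|,\ |p|\ \le\ k\Lambda^d+\sum_{i=1}^d\Lambda^{d-i+2}\ \le\ \Lambda^{d+2}.$$

**LEMMA 3.** *We have $b(V)=p(V)$. There is exactly one separator if $a_d$ is even, and none if $a_d$ is odd.*

*Proof.* Let $m^*=\sum_{i=0}^d(-1)^i\Lambda^{d-i}\chi_{A_i}$. By Lemma 2, the restriction of $(-1)^{i-1}m^*$ to $V_{i-1}\cup V_i$ is a base of $h_i$. On $V_0$ the vector $m^*$ coincides with the first term of $p$, and $m^*(V_d)=k$. It follows that $b(V)=m^*(V)=p(V)$.

It also follows that $m^*$ is a separator if and only if $|Y\cap A_d|\le\min(k,|Y-e_d|)$ for all $Y\subseteq V_d$. This means that $e_d\notin A_d$, that is, $a_d$ is even.

Let $m$ be any separator. Then $m(V)=b(V)=p(V)$, so the inequalities for all the blocks of $b$ and of $p$ hold with equality. In particular, $m\ge\Lambda^d\chi_{A_0}$ on $V_0$ with equal sums, so $m=m^*$ on $V_0$. Furthermore, $(-1)^{i-1}m$ restricts to a base of $h_i$ for every $i$. By Lemma 2, agreement of $m$ and $m^*$ on $V_{i-1}$ implies agreement on $V_i$. Hence $m=m^*$. ∎

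*Proof of Theorem* 1. Let $k$ be the least positive integer with $\gamma2^k>2q^3$. Then $k=O(\log q)$ and $\log\Lambda=O(\log\log q)$. Let $d$ be the largest even integer with

$$2k(d+1)\le n,\qquad\Lambda^{d+2}\le M.$$

If $d<4$, the minimum in (1) is bounded by a constant, and one round is clearly necessary. So assume that $d\ge4$. Then $d$ is at least a constant multiple of that minimum. Use the instance above, adding elements on which neither function depends until there are $n$. Every separator is zero on the added elements.

Suppose that an algorithm decides the problem in $r\le d-2$ rounds. The holders of $\alpha$ and $\beta$ can act as the two oracles, and both can compute the questions from the earlier answers and the random bits. The first player sends the answer for round 1. The second sends the answers for rounds 1 and 2, the first those for rounds 2 and 3, and so on.

After $r+1\le d-1$ messages all answers have been sent. By Lemma 3 the output of the algorithm gives the parity of $a_d$. Since $d\le q$ and $N\ge2^k$, the number of bits sent is at most

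$$2qd\le2q^3/d<\gamma N/d.$$

This contradicts the Pointer Chasing Theorem. Hence deciding takes at least $d-1$ rounds.

Finally, suppose that an algorithm finds the promised separator in $r$ rounds. Run it for $r$ rounds on any of our instances. In one further round, ask each oracle whether the proposed vector, if there is one, satisfies its inequalities. This decides the problem, so $r\ge d-2$. ∎

An evaluation of $b-p$ needs only one value from each oracle. Taking $M=2^n$, we therefore recover the bound $\Omega(n/\log n)$ of [5] as a special case.

## 4. UPPER BOUNDS

Throughout this section we assume that

$$q\ge(n+\log M)^C,\tag{3}$$

where $C$ is a sufficiently large absolute constant. The instances need not be full.

**THEOREM 2.** *Under* (3), *with suitable oracles, a deterministic algorithm decides in $O(1+n/\log q)$ rounds whether a separator exists. If there is exactly one, the algorithm finds it.*

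**THEOREM 3.** *Under* (3), *with suitable oracles, a randomized algorithm finds an integral separator, if one exists, in $O(1+n\log n/\log q)$ rounds.*

Theorems 1 and 2 give the following.

**COROLLARY.** *There is a constant $C'$ such that, for $M=2^n$ and $n^{C'}\le q\le2^n$, deciding the separation problem takes $\Theta(n/\log q)$ rounds, with or without randomization. The same holds for finding a separator that is promised to exist and to be unique.*

We use Clarkson's reweighting method [6] with a large multiplier, as Assadi, Karpov and Zhang [2] do. For general systems of $2^n$ inequalities in $n$ variables, this method takes $O(n^2/\log q)$ rounds. We save a factor $n$ because the Discrete Separation Theorem supplies a certificate consisting of only two inequalities.

Fix a box $\Gamma\subset R^V$ and a vector $c$. The *value* of a system of inequalities is the maximum of $cz$ over its solutions in $\Gamma$, or $-\infty$ if there are none.

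**LEMMA 4.** *Suppose that the two oracles hold altogether at most $2^H$ inequalities, and that some two of these have the same value as the whole system. For any integer $Q\ge16$, the value can be computed in $R=\lfloor4H/\log Q\rfloor+1$ rounds, with each answer consisting of $O(nQ\log(nQ))$ inequalities.*

*Proof.* Give every inequality weight 1, and perform the following steps for $j=1,\dots,R$.

*Step* 1. Each oracle sends a $(1/Q)$-net of its weighted system.

*Step* 2. If the two nets have no common solution in $\Gamma$, output $-\infty$ and halt. Otherwise let $z_j\in\Gamma$ be a common solution maximizing $cz$.

*Step* 3. Multiply by $Q$ the weight of each inequality violated by $z_j$. (The points $z_1,\dots,z_j$ are part of the next question.)

At the end, output $\min_j cz_j$.

A halt in Step 2 is clearly correct, and each $cz_j$ is at least the true value. Suppose that every $cz_j$ exceeds it. Then every $z_j$ violates one of the two distinguished inequalities, so one of them ends with weight at least $Q^{R/2}$. By the choice of the nets, the total weight at most doubles in a round. Hence $Q^{R/2}\le2^{H+R}$. Since $Q\ge16$, this gives $R\le4H/\log Q$, a contradiction. ∎

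We next reduce to full instances. Put $K=n!M$ and $\Gamma=[-K,K]^V$. By Cramer's rule, if a separator exists then one exists in $\Gamma$. Define

$$b_1(X)=\min\Bigl(\sum b(B_j)+K\bigl|X-\bigcup B_j\bigr|\Bigr),\qquad p_1(X)=\max\Bigl(\sum p(P_j)-K\bigl|X-\bigcup P_j\bigr|\Bigr).$$

Here the $B_j$ are disjoint members of $\mathscr B$ contained in $X$, the $P_j$ are disjoint members of $\mathscr P$ contained in $X$, and empty collections are allowed.

The standard results on truncation and on convolution with a modular function (see [12] or [23]) state that $b_1$ is submodular and $p_1$ is supermodular on all pairs. The separators of this full instance are exactly the original separators that lie in $\Gamma$. Denote this polytope by $Z$. Each oracle can compute its own new function.

We shall run $O(n)$ copies of Lemma 4 in parallel, with $Q=\lfloor q^{1/3}\rfloor$. Every inequality will have encoding length polynomial in $n+\log M$. By (3), the answers of one round then fit into $q$ bits.

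*Proof of Theorem* 2. Use the inequalities $z(X)\le b_1(X)$ and $z(X)\ge p_1(X)$, so that $H=n+1$. If $Z=\emptyset$, the Discrete Separation Theorem provides two of them that contradict each other. Thus Lemma 4 with $c=0$ decides the problem.

Suppose that $Z\ne\emptyset$. For $e\in V$ let

$$\theta=\min\bigl(b_1(X+e)-p_1(X):\ X\subseteq V-e\bigr).$$

Two of the inequalities imply $z(e)\le\theta$. We claim that this bound is attained on $Z$.

For $X\ni e$, replace $p_1(X)$ by $\max(p_1(X),\,p_1(X-e)+\theta)$. The new function is again a convolution, so it is supermodular. It is at most $b_1$ by the choice of $\theta$. Hence the new instance has a separator, which is a point of $Z$ with $z(e)\ge\theta$.

Therefore Lemma 4 with $c=\chi_e$ computes the maximum of $z(e)$ over $Z$. Do this for all $e$ in parallel. If there is only one separator, these maxima are its coordinates. ∎

*Proof of Theorem* 3. Assume that $Z\ne\emptyset$, and write $\mu(c)=\max(cz:z\in Z)$. We use three facts from Edmonds' theory of polymatroid intersection [8, 23].

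- The incidence matrix of two chains of sets is totally unimodular.
- Every vertex of $Z$ is determined by tight inequalities belonging to one chain for $b_1$ and one chain for $p_1$.
- For every $c$, some optimal dual solution is supported on two such chains.

*Claim.* If $c$ is integral and $\|c\|_1=O(n^3)$, then $\mu(c)$ can be computed in $O(1+n\log n/\log q)$ rounds.

*Proof.* We may assume that $c\ne0$. Let $L=n\|c\|_1$. For every $u\in\{0,\dots,L\}^V$, give the first oracle the best upper bound on $uz$ implied by $b_1$. Give the second oracle the best lower bound on $uz$ implied by $p_1$. By the greedy algorithm these bounds are integers. The resulting system defines $Z$, and $H=O(1+n\log n)$.

Take a basic optimal dual solution supported on two chains. It has at most $n$ nonzero multipliers. By total unimodularity they are integers not exceeding $\|c\|_1$. Summing along each chain gives $c=u-u'$ with $u,u'\in\{0,\dots,L\}^V$. The upper bound on $uz$ and the lower bound on $u'z$ together imply $cz\le\mu(c)$. So Lemma 4 applies, and the claim follows.

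We now isolate a vertex, shifting normal cones as Dadush and Hähnle [7] do. For a vertex $z$ of $Z$, choose $n$ linearly independent tight inequalities from two chains. Let $T_z$ be the matrix of their outer normals, and let $t_z$ be the sum of its rows. Then $\|t_z\|_1\le n^2$, and $z$ is the unique maximizer of $t_z$ on $Z$. The entries of $T_z^{-1}$ are $0,\pm1$. Hence, for every $e\in V$, the vector $t_z+\chi_e$ is a nonnegative combination of the rows of $T_z$.

Let $N_z$ be the set of integer vectors that are maximized at $z$. The sets $N_z$ cover all integer vectors, while the sets $N_z+t_z$ are pairwise disjoint. If $c\in N_z+t_z$, then both $c$ and $c+\chi_e$ are maximized at $z$, and so

$$z(e)=\mu(c+\chi_e)-\mu(c)\qquad(e\in V).\tag{4}$$

Choose an integer vector $c$ with probability proportional to $\exp(-\|c\|_1/(20n^2))$. Shifting a set by $t_z$ multiplies its probability by at least $\exp(-1/20)$. Thus $c$ lies in one of the sets $N_z+t_z$ with probability at least $0.95$. Each $|c(e)|$ has expectation at most $20n^2$, so $\|c\|_1\le200n^3$ with probability at least $0.9$. The algorithm gives up if this bound fails.

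With probability at least $0.85$, therefore, $n+1$ parallel applications of the claim give a vertex of $Z$ through (4). This vertex is integral. ∎

## 5. TWO MATROIDS

Consider two matroids of equal rank on $V$, with rank functions $r_1,r_2$. Put $b=r_1$ and $p(X)=r_2(V)-r_2(V-X)$. The separators are the common points $x$ of the two base polytopes, and they satisfy $0\le x\le1$.

In this section the oracles are restricted. An *optimization call* names one of the matroids and a continuous real function on $[0,1]^V$. It returns the lexicographically least minimizer of this function over the base polytope. Rank evaluation, membership, linear optimization and projection are special cases.

These calls also simulate (A). By Edmonds' formula [8], a matroid rank function $r$ satisfies

$$\min_X\bigl(r(X)-z(X)\bigr)=\max_x\sum_{v\in V}\min\bigl(0,\,x(v)-z(v)\bigr),$$

where $x$ runs over the base polytope. An element can be forced into or out of $X$ by a large change in its coordinate of $z$. Forcing each further element in turn reveals the smallest and the largest minimizer. Hence one call of (A), for $b$ or for $-p$, is answered by $O(n)$ optimization calls in a single round.

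**THEOREM 4.** *Let $q\ge n\ge4$. A randomized algorithm that makes at most $q$ optimization calls per round needs $\Omega((n/\log q)^{1/3})$ rounds to decide whether two matroids have a common base. The same holds for finding a common point of their base polytopes when one is promised to exist.*

We use a hidden random partition that is revealed one class per round. This idea is due to Karp, Upfal and Wigderson [17] and Nemirovski [20], and is also the basis of [4]. The argument below compares polytopes rather than function values, so it applies to every objective.

*Proof.* We may assume that $n$ is even, since a common loop can be added. Given $d\ge3$, let $s$ be the least even integer with $s\ge32d\ln(20qd^2)$, and let $w=2ds$. Choose $d$ as large as possible subject to $13dw\le n$. If there is no such $d$, the claimed bound is a constant and one round is clearly necessary. Otherwise $d=\Omega((n/\log q)^{1/3})$.

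Choose disjoint sets $E_1,\dots,E_d\subset V$ of size $w$ uniformly at random, and let $E_{d+1}=\emptyset$. In the coordinates $y=2x-1$, consider the vectors $y\in[-1,1]^V$ with $y(V)=0$, and the conditions

$$(C_0)\quad y(E_1)=w,\qquad\qquad(C_j)\quad|y(E_j\cup E_{j+1})|\le s\quad(j=1,\dots,d).$$

The conditions of odd index define the first polytope, and those of even index define the second. The *long* instance uses all the conditions. The *short* instance omits $(C_d)$.

The first polytope contains $y=0$. The second contains the vector that is 1 on $E_1$, zero on the other $E_j$, and a suitable constant elsewhere. In the coordinates $x$, each polytope is given by $0\le x\le1$, $x(V)=n/2$ and integer bounds on pairwise disjoint sets. Each is therefore the base polytope of a generalized partition matroid [12].

The short instance has a common point: take $y=(-1)^{j-1}$ on $E_j$ and a suitable constant elsewhere. It therefore has a common base. The long instance has no common point, since such a point would satisfy

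$$w=y(E_1)=\sum_{j=1}^d(-1)^{j-1}y(E_j\cup E_{j+1})\le ds<w.$$

Take an algorithm with at most $d-1$ rounds, and fix its random bits. In the *relaxed run*, the calls of round $i$ are answered using only the conditions of index at most $i$. By induction, the calls made in round $i$ of this run depend only on $E_1,\dots,E_i$.

*Claim.* With probability at least $9/10$, every answer in the relaxed run lies in the corresponding polytope of the long instance.

*Proof.* Consider a call in round $i$. Let $j\in\{i-1,i\}$ be the largest index of a condition used in answering it. The answer $y$ depends only on $E_1,\dots,E_{j+1}$. Condition on these sets, and let $F$ be their union. The sets occurring in the conditions used partition $F$, so

$$|y(V-F)|=|y(F)|\le w+ds=3w/2.$$

Each omitted condition of the same polytope has index at least $j+2$. It concerns a uniformly random subset $T$ of $V-F$ of a fixed size at most $2w$. Since $|V-F|\ge12dw$, the expectation of $y(T)$ has absolute value at most

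$$\frac{2w\cdot 3w/2}{12dw}=\frac s2.$$

By Hoeffding's inequality for sampling without replacement [15], a sum of at most $2w$ sampled numbers from $[-1,1]$ deviates from its mean by more than $s/2$ with probability at most

$$2\exp\bigl(-s^2/(16w)\bigr)=2\exp\bigl(-s/(32d)\bigr)\le1/(10qd^2).$$

There are at most $qd$ calls, and at most $d$ omitted conditions for each. The claim follows.

The long polytope is contained in the short one, which is contained in the relaxed one. So an answer for the relaxed polytope that lies in the long polytope is the correct answer for both instances.

With probability at least $9/10$, the algorithm therefore behaves identically on the two instances. Its two probabilities of success add up to at most $11/10<4/3$. Hence deciding needs at least $d$ rounds. A proposed common point can be checked in one round, so finding one needs at least $d-1$. ∎

## 6. EDMONDS–GILES SYSTEMS AND POLYMATROIDAL FLOWS

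Let $G$ be a digraph on $n$ nodes, and let $\lambda_x(B)$ be the net flow of $x$ into $B$. Let $\mathscr B$ be an intersecting family of nonempty node sets, and let $b$ be integer-valued and submodular on pairs that meet, with $|b|\le M$. As in [11], the whole node set is a member with value 0. Consider the system

$$\lambda_x(B)\le b(B)\quad(B\in\mathscr B),\qquad f\le x\le g,\tag{5}$$

where $G,f,g$ are known.

A *local oracle* at a node $u$ knows the members that contain $u$, together with their values. It may return any $q$ bits per round. A call of (A) for $u\bar v$-sets is a question to the local oracle at $u$.

**THEOREM 5.** *Let $q\ge n\ge8$.*

(a) *For $M=2^n$, deciding whether* (5) *has a solution, or finding one, requires $\Omega(n/\log q)$ rounds with local oracles. The same holds with $q$ calls of* (A) *per round.*

(b) *For $f=0$, $g=1$ and $M=n$, these tasks require $\Omega((n/\log q)^{1/3})$ rounds of $q$ calls of* (A).

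(c) *Under* (3), *suitable local oracles allow the solvability of* (5) *to be decided deterministically in $O(1+n\log n/\log q)$ rounds.*

*Parts* (a) *and* (b) *hold for randomized algorithms, even when the arrows of $G$ form a matching.*

*Proof.* For (a) and (b) we use the construction of [11, Section 4]. Start with a separation instance on a set $V$ of $\lfloor n/2\rfloor$ elements. Add a copy $V'$, an arrow $v'v$ for each $v\in V$, and an isolated node if $n$ is odd. Use $b$ on the subsets of $V$ and $-p$ on the subsets of $V'$. In (a) take infinite bounds $f,g$. The solutions of (5) are then exactly the separators.

Every local oracle, and every call of (A), concerns only one of the two functions. In (a), one round yields $O(nq)$ bits, so Theorem 1 applies. In (b), one round is simulated by $O(nq)$ optimization calls, so Theorem 4 applies.

For (c), assign each inequality $z(B)\le b(B)$ to the oracle of the first node of $B$, with initial weight $n^{-|B|}$. The total weight is less than 3. Proceed as in Lemma 4 with $Q=\lfloor q^{1/3}\rfloor$, using $1/(nQ)$-nets. In Step 2, choose any $z=\lambda_x$ with $f\le x\le g$ that satisfies all the nets. The total weight grows by a factor of at most $1+1/n$ per round. If (5) is solvable, the procedure never halts in Step 2.

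If (5) is not solvable, Frank's feasibility theorem [11, Theorem 1] gives disjoint members $B_1,\dots,B_k$ such that $\sum\lambda_x(B_i)>\sum b(B_i)$ whenever $f\le x\le g$. The product of their weights is initially at least $n^{-n}$. It is multiplied by at least $Q$ in every completed round. Since $k\le n$, after $R$ completed rounds we have

$$n^{-n}Q^R\le\bigl(3(1+1/n)^R\bigr)^n\le3^{n+R}.$$

So the procedure halts within $1+n\log(3n)/\log(Q/3)$ rounds. If it has not halted by then, (5) is solvable. ∎

Parts (a) and (b) apply to crossing families as well, since these include the intersecting ones.

Theorem 1 also applies to the polymatroidal network flows of Lawler and Martel [18]. Given a full instance with $b(V)=p(V)$, join a source to a sink by one arrow for each element of $V$. Use the capacity functions

$$b(X)+2M|X|\quad\text{at the source},\qquad p(V)-p(V-X)+2M|X|\quad\text{at the sink}.$$

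Both are monotone and submodular. A flow of value $b(V)+2Mn$ exists if and only if a separator does. Thus computing the maximum flow value requires $\Omega(n/\log q)$ rounds on a network with two nodes, $n$ arrows and capacities of $O(n)$ bits, whatever oracle is provided at each node.

Two gaps remain. For finding a separator that need not be unique, the bounds of Theorems 1 and 3 differ by a factor $\log n$ when $M=2^n$. For polynomially bounded data and arbitrary oracles we have only the weak bound (1). The matroids of Section 5 do not help there, since an unrestricted oracle could describe them in $O(n\log n)$ bits.

## REFERENCES

1. S. Assadi, Y. Chen, and S. Khanna, Polynomial pass lower bounds for graph streaming algorithms, *in* "Proc. 51st STOC," 2019, pp. 265–276.
2. S. Assadi, N. Karpov, and Q. Zhang, Distributed and streaming linear programming in low dimensions, *in* "Proc. 38th PODS," 2019.
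3. E. Balkanski and Y. Singer, A lower bound for parallel submodular minimization, *in* "Proc. 52nd STOC," 2020.
4. D. Chakrabarty, Y. Chen, and S. Khanna, A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection, arXiv:2111.07474.
5. D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, Improved lower bounds for submodular function minimization, *in* "Proc. 63rd FOCS," 2022; arXiv:2207.04342.
6. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. Assoc. Comput. Mach.* **42** (1995), 488–499.
7. D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete Comput. Geom.* **56** (2016), 882–909.
8. J. Edmonds, Submodular functions, matroids, and certain polyhedra, *in* "Combinatorial Structures and Their Applications," pp. 69–87, Gordon & Breach, New York, 1970.
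9. J. Edmonds and R. Giles, A min–max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.
10. A. Frank, An algorithm for submodular functions on graphs, *Ann. Discrete Math.* **16** (1982), 97–120.
11. A. Frank, Finding feasible vectors of Edmonds–Giles polyhedra, *J. Combin. Theory Ser. B* **36** (1984), 221–239.
12. A. Frank, "Connections in Combinatorial Optimization," Oxford Univ. Press, Oxford, 2011.
13. S. Fujishige and X. Zhang, New algorithms for the intersection problem of submodular systems, *Japan J. Indust. Appl. Math.* **9** (1992), 369–382.
14. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
15. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
16. H. Jiang, Minimizing convex functions with integral minimizers, *in* "Proc. 32nd SODA," 2021.
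17. R. M. Karp, E. Upfal, and A. Wigderson, The complexity of parallel search, *J. Comput. System Sci.* **36** (1988), 225–253.
18. E. L. Lawler and C. U. Martel, Computing maximal "polymatroidal" network flows, *Math. Oper. Res.* **7** (1982), 334–347.
19. X. Mao, G. Yang, and J. Zhang, Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing, arXiv:2411.10996.
20. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* **10** (1994), 451–463.
21. N. Nisan and I. Segal, The communication requirements of efficient allocations and supporting prices, *J. Econom. Theory* **129** (2006), 192–224.
22. N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.* **22** (1993), 211–219.
23. A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.
24. A. Yehudayoff, Pointer chasing via triangular discrimination, *Combin. Probab. Comput.* **29** (2020), 485–494.
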